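# Tight adaptive lower bounds for estimating all eigenvalues of a Pauli channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $k$ ancilla qubits, a non-adaptive protocol estimates all eigenvalues of an $n$-qubit Pauli channel simultaneously to error $\varepsilon$ from $O(n2^{n-k}/\varepsilon^2)$ samples. Known lower bounds for adaptive protocols miss this rate by a factor of at least $n$. We prove matching lower bounds in four settings:

- adaptive non-concatenating protocols with any $k$, when $\varepsilon\le c/n^2$;
- the same protocols up to constant $\varepsilon$, when $k=\Omega(n)$;
- ancilla-free protocols with concatenation and mid-circuit measurements, when $\varepsilon\le c/n^2$;
- all adaptive Clifford circuits on $n+k$ qubits, for any $k$ and up to constant $\varepsilon$.

The proofs show that, until the experiment is nearly over, no probe can be aligned with the likelihood of a hidden eigenvalue.

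---

Pauli channels are the standard description of noise after randomized compiling [1], and benchmarking experiments measure their eigenvalues [2]. Chen, Zhou, Seif and Jiang [3] gave a protocol that learns all these eigenvalues from $O(n2^{n-k}/\varepsilon^2)$ samples using $k$ ancilla qubits. At constant error, their main theorem shows that this is optimal among non-adaptive, non-concatenating protocols. For adaptive protocols it gives $\Omega(2^{(n-k)/3})$ without concatenation and $\Omega(2^{n/3})$ without ancillas.

Later work settled the exponent. The ancilla-free bound was raised to $\Omega(2^n/\varepsilon^2)$ by Chen, Oh, Zhou, Huang and Jiang [4] and by Chen and Gong [5]. Kim and Oh [6] proved $\Omega(2^{n-k}/\varepsilon^2)$ for adaptive non-concatenating protocols, and Ref. [7] obtained a version in terms of conditional min-entropy. As Refs. [4, 6] point out, a factor of $n$ remains. The Fisher-information bounds of Ref. [8] leave the same logarithmic gap in the number of parameters.

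The lower bounds of Refs. [4, 6] already apply when each eigenvalue need only be correct with probability $2/3$. That easier task costs $O(2^{n-k}/\varepsilon^2)$ samples, so those arguments cannot supply the missing factor. Nor is it evident that the factor should be there. Feedback removes logarithmic factors in sparse signal recovery [9], and it saves a factor of $n$ in learning stabilizer states [10]. Tao and Shen [11] recently established such a logarithmic factor for low-weight Pauli expectation values of states, and they also gave families of observables for which adaptivity removes it.

In this work we prove that the factor $n$ is necessary in the four settings above. In each of them, the non-adaptive protocol of Ref. [3] is therefore optimal up to a constant factor, jointly in the system size, ancilla size, accuracy and confidence.

*Preliminaries.—* Label the Hermitian $n$-qubit Pauli operators $P_a$ by $a\in V=\mathbb Z_2^{2n}$, and define the characters $\chi_b$ by $P_aP_b=\chi_b(a)P_bP_a$. A Pauli channel and its eigenvalues are
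$$
\Lambda(\rho)=\sum_{x\in V}p_xP_x\rho P_x,\qquad \lambda_a=\sum_{x\in V}p_x\chi_x(a).
$$
An *$(\varepsilon,\delta)$-estimator* is a protocol that, for every Pauli channel, outputs $\widehat{\boldsymbol\lambda}$ with
$$
\Pr\Big[\max_a|\widehat\lambda_a-\lambda_a|\le\varepsilon\Big]\ge1-\delta .
$$
Throughout, $0\le k\le n$ and $0<\delta\le1/3$. Measurements have finitely many outcomes, and $N$ is the worst-case number of channel uses. We write
$$
N_\star=\frac{2^{n-k}}{\varepsilon^2}\Big(n+\ln\frac1\delta\Big).
$$

*Measurement models.—* We consider three classes of protocols. All are adaptive and have unlimited classical memory and computation.

1. A *non-concatenating $k$-ancilla protocol* repeatedly prepares an arbitrary $(n+k)$-qubit state, applies $\Lambda$ once, and measures all qubits with an arbitrary POVM.
2. A *concatenating ancilla-free protocol* applies an arbitrary $n$-qubit quantum instrument after each use of $\Lambda$, as in Ref. [4]. Let $N'\le N$ be the worst-case number of these instruments that have more than one outcome.
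3. A *Clifford $k$-ancilla protocol* starts from $|0\rangle^{\otimes(n+k)}$ and interleaves uses of $\Lambda$ with Clifford gates, Pauli measurements and resets. It may concatenate uses and keep its qubits coherent for the whole experiment.

*Upper bounds.—* The rate to be matched is already known.

**Theorem 1** (Ref. [3]). *There is a non-adaptive, non-concatenating Clifford $k$-ancilla $(\varepsilon,\delta)$-estimator with $N=O(N_\star)$.*

That protocol has at most $2^{n-k}+1$ settings, and every eigenvalue has an unbiased $\pm1$ estimator in one of them. By Hoeffding's inequality, $\lceil2\varepsilon^{-2}\ln(2\cdot4^n/\delta)\rceil$ repetitions per setting suffice.

*Lower bounds.—* Our main result is the following.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every $(\varepsilon,\delta)$-estimator satisfies:*

**(A)** *$N\ge cN_\star$, for non-concatenating $k$-ancilla protocols with any $k$ and $\varepsilon\le c/n^2$.*

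**(B)** *$N\ge c\gamma N_\star$, for non-concatenating $k$-ancilla protocols with $k\ge\gamma n$ and $\varepsilon\le\gamma/48$. Here $\gamma\in(0,1]$ is any constant, and $n_0$ may depend on $\gamma$.*

**(C)** *$N\ge N'\ge cN_\star$, for concatenating ancilla-free protocols ($k=0$) with $\varepsilon\le c/n^2$.*

**(D)** *$N\ge cN_\star$, for Clifford $k$-ancilla protocols with any $k$ and $\varepsilon\le c$.*

The new content is the term $n$ in $N_\star$. The term $\ln(1/\delta)$ follows from a standard two-point argument. Part (D) also holds for non-concatenating protocols with stabilizer inputs and arbitrary POVMs. Part (C) shows that the rate $\Theta(2^n/\varepsilon^2)$ of Ref. [4] is specific to estimating eigenvalues individually. It does not hold in general for simultaneous estimation, for which it is quoted in Ref. [7].

Our hard instances are the single-spike channels of Refs. [3–5]. Let $\Lambda_0$ be the completely depolarizing channel, and put
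$$
\Lambda_a(\rho)=2^{-n}\big(I\operatorname{Tr}\rho+\theta P_a\operatorname{Tr}(P_a\rho)\big),\qquad a\ne0,\quad\theta=3\varepsilon. \tag{1}
$$
The error rates of $\Lambda_a$ are $4^{-n}(1+\theta\chi_x(a))$. Any $(\varepsilon,\delta)$-estimator identifies $a\in V$ with probability at least $1-\delta$.

Feedback does defeat this family when $\theta=1$. Input a stabilizer state with group $S\subset V$, measure the syndrome, and draw $x$ uniformly from the observed coset of $S$. Replace $S$ by the span of $x$ and the elements of $S$ that commute with $x$. If $a\in S$, it stays in $S$. Otherwise $x$ is uniform on $V$, and $a$ enters $S$ with probability $2^{-n-1}$. Thus $O(2^n)$ rounds capture $a$ with high probability, and $n+O(1)$ further syndromes identify it. A proof of Theorem 2 must exclude every such way of accumulating information when $\theta$ is small.

*Sketch of the proof.* Round $t$ multiplies the likelihood ratio $L(a)$ of $\Lambda_a$ against $\Lambda_0$ by $1+\theta\xi_t(a)$. The information gained is at most $\theta^2$ times the average over $a$ of $L(a)\xi_t(a)^2$. For constant $L$ this is $O(\theta^22^{k-n})$, while identifying $a$ needs $\Omega(n)$ bits. We freeze each $L(a)$ when it becomes exponentially large. We then show that the weighted average stays $O(2^{k-n})$ for all possible probes at once.

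For (B), it suffices to control the Fourier coefficients of $L$. For (A) and (C), we show that the suitably normalized increments of $L$ are nearly orthogonal, and combine this with a multiscale covering of the probes. For (D), we bound how often the likelihood of an affine subspace can change appreciably.

Likelihood-ratio martingales were applied to this problem in Ref. [5], and stopped likelihoods appear in the Fano argument of Ref. [11]. Bounding adaptive information gain through the current posterior is familiar from sparse recovery [12]. The covering uses Maurey's empirical method, as in proofs of the restricted isometry property [13, 14]. Full proofs are in the appendices.

*Consequences for quantum benchmarking.—* Many benchmarking experiments, including that of Ref. [2], consist of Clifford gates and Pauli measurements. Suppose each noisy layer applies the same unknown, unrestricted Pauli channel. By (D), estimating all its eigenvalues to small additive error takes $\Theta(N_\star)$ noisy layers. Choosing sequences adaptively, lengthening them, or measuring in mid-circuit improves only the constant.

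*Summary and outlook.—* We have determined the sample complexity of simultaneous Pauli eigenvalue estimation in four adaptive settings. Two cases are not settled here. One is non-Clifford protocols with both $k=o(n)$ and $\varepsilon\gg n^{-2}$. The other is non-Clifford protocols that combine ancillas with concatenation.

## Appendix A: Likelihood ratios of adaptive protocols

This appendix collects everything we need from quantum mechanics. From now on $n$ is sufficiently large, $\theta\le1/4$, and
$$
\mu=2^{k-n},\qquad\langle f\rangle=4^{-n}\sum_{a\in V}f(a).
$$
Define the convex set
$$
\Phi=\Big\{\sum_bq(b)\chi_b:\ 0\le q(b)\le\mu,\ \sum_bq(b)=1\Big\}.
$$
Each $\varphi\in\Phi$ satisfies $|\varphi|\le1$ and $\langle\varphi^2\rangle=\sum_bq(b)^2\le\mu$.

For a nonzero $2^n\times2^n$ matrix $C$ of rank at most $2^k$, let
$$
\varphi_C(a)=\frac{\operatorname{Tr}(C^\dagger P_aCP_a)}{\operatorname{Tr}(C^\dagger C)}.
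$$
Then $\varphi_C\in\Phi$. Indeed, expanding $C$ in Pauli operators gives $q(b)=|\operatorname{Tr}(P_bC)|^2/(2^n\operatorname{Tr}C^\dagger C)$, and $|\operatorname{Tr}(P_bC)|^2\le\|C\|_1^2\le2^k\operatorname{Tr}C^\dagger C$.

A *round* is a channel use, except in the ancilla-free model, where it is an instrument with more than one outcome. In both appendices, $N$ denotes the number of rounds. Shorter runs are padded with trivial rounds.

Let $\mathbb P_a$ be the law of the classical record under $\Lambda_a$, with all private randomness recorded at time $0$. Probabilities and expectations refer to $\mathbb P_0$ unless stated otherwise. We write $\mathbb E_{t-1}$ for expectation given the record before round $t$, and call a quantity *predictable* if that record determines it.

**Lemma 3.** *In each model, after possibly enlarging the record, the likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ after $t$ rounds is $\prod_{s\le t}(1+\theta\xi_s(a))$. Here $\xi_t(0)=0$, $|\xi_t|\le1$, $\mathbb E_{t-1}\xi_t=0$, and the following hold.*

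**(P1)** *There is a predictable $\alpha_t:V\to[0,1]$ with $\langle\alpha_t\rangle\le8\mu$ such that, for all real $c_a$,*
$$
\mathbb E_{t-1}\Big(\sum_ac_a\xi_t(a)\Big)^2\le\sum_ac_a^2\alpha_t(a).
$$

**(P2)** *$\xi_t^2$ is at most $8$ times a convex combination of functions $\varphi^2$ with $\varphi\in\Phi$.*

**(P3)** *For non-concatenating protocols, $|\xi_t|\le\varphi_t$ for some $\varphi_t\in\Phi$.*

**(P4)** *For Clifford protocols, $|\xi_t|\le\mathbf 1_{T_t}$ for a predictable subspace $T_t$ with $\langle\mathbf 1_{T_t}\rangle\le\mu$.*

*Proof.* We set $\xi_t(0)=0$, so we may take $a\ne0$ and $c_0=0$ below. The identity $\mathbb E_{t-1}\xi_t=0$ follows from normalization of probabilities.

*Non-concatenating protocols.* Private randomness lets us take pure inputs, and refining the POVM lets us take rank-one effects. Write the input and the unnormalized POVM vectors as $2^n\times2^k$ matrices $A$ and $B_o$. Completeness of the POVM says that $\sum_oB_oXB_o^\dagger=\operatorname{Tr}(X)I$ for all $2^k\times2^k$ matrices $X$. With $C_o=AB_o^\dagger$, outcome $o$ has probability
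$$
4^{-n}\sum_x(1+\theta\chi_x(a))\,|\operatorname{Tr}(P_xC_o)|^2=2^{-n}\operatorname{Tr}(C_o^\dagger C_o)\,\big(1+\theta\varphi_{C_o}(a)\big).
$$
Thus $\xi_t(a)=\varphi_{C_o}(a)$, which gives (P2).

Let $\Pi$ project onto the range of $A$, and put $D_o=\sum_ac_a\Pi P_aC_oP_a$. Since $\Pi C_o=C_o$,
$$
\sum_ac_a\xi_t(a)=\operatorname{Tr}(C_o^\dagger D_o)/\operatorname{Tr}(C_o^\dagger C_o).
$$
Cauchy–Schwarz and completeness give
$$
\mathbb E_{t-1}\Big(\sum_ac_a\xi_t(a)\Big)^2\le2^{-n}\sum_o\operatorname{Tr}(D_o^\dagger D_o)=2^{-n}\sum_{a,a'}c_ac_{a'}\operatorname{Tr}(P_aP_{a'})\operatorname{Tr}(A^\dagger P_a\Pi P_{a'}A).
$$
This is (P1) with $\alpha_t(a)=\operatorname{Tr}(A^\dagger P_a\Pi P_aA)$. By Pauli twirling, $\langle\alpha_t\rangle=2^{-n}\operatorname{Tr}\Pi\le\mu$.

For (P3), take a singular value decomposition $C=\sum_is_i|u_i\rangle\langle v_i|$. Then
$$
|\operatorname{Tr}(C^\dagger P_aCP_a)|\le\frac12\sum_{i,j}s_is_j\big(|\langle u_i|P_a|u_j\rangle|^2+|\langle v_i|P_a|v_j\rangle|^2\big).
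$$
Hence $|\varphi_C|\le\frac12(\varphi_{|C^\dagger|}+\varphi_{|C|})$, which lies in $\Phi$.

*Ancilla-free protocols.* We use a recurrence for the conditional states, as in Ref. [4]. Let $m_j(a)$ be the expectation of $P_a$ in the state entering the $j$th use of $\Lambda_a$, given the record. The output of that use is $2^{-n}(I+\theta m_j(a)P_a)$. For the observed branch $\mathcal C$ of the next instrument, put
$$
y(a)=\frac{\operatorname{Tr}\mathcal C(P_a)}{\operatorname{Tr}\mathcal C(I)},\qquad z_{j+1}(a)=\frac{\operatorname{Tr}[P_a\mathcal C(I)]}{\operatorname{Tr}\mathcal C(I)},\qquad r(a)=\frac{\operatorname{Tr}[P_a\mathcal C(P_a)]}{\operatorname{Tr}\mathcal C(I)}.
$$
Also put $z_1=m_1$. The functions $y$ and $z_j$ are the Pauli expectations of states that do not depend on $a$. Splitting $P_a$ into its two spectral projectors shows that $|r|\le1$.

The branch multiplies the likelihood ratio by $1+\theta m_jy$, and
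$$
m_{j+1}=\frac{z_{j+1}+\theta m_jr}{1+\theta m_jy}.
$$
Since $\theta\le1/4$, we get $m_{j+1}^2\le4z_{j+1}^2+m_j^2/2$. Therefore
$$
m_j^2\le4\sum_{i\le j}2^{i-j}z_i^2. \tag{2}
$$
An instrument with one outcome has $y(a)=0$ and leaves the ratio unchanged. If round $t$ follows use $j$, set $\xi_t=m_jy$ and $\alpha_t=m_j^2$.

Each product $z_iy$ is a convex combination of functions $\varphi_{|u\rangle\langle v|}$, so (2) gives (P2). Since $\langle z_i^2\rangle\le2^{-n}$, it also gives $\langle\alpha_t\rangle\le8\mu$. Finally, $\sum_ac_a\xi_t(a)$ is the expectation of $W=\sum_ac_am_j(a)P_a$ in the state proportional to $\mathcal C^\dagger(I)$. Under $\mathbb P_0$ these states average to $2^{-n}I$. The second moment is therefore at most $2^{-n}\operatorname{Tr}W^2=\sum_ac_a^2m_j(a)^2$, which is (P1).

*Clifford protocols.* Implement each reset by a recorded measurement and a correction. We show inductively that an enlarged record determines a pure stabilizer state $|\psi\rangle$ before each use.

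The states $(P_x\otimes I)|\psi\rangle$ are pairwise orthogonal or equal up to phase. They are indexed by the cosets of
$$
G=\{x:(P_x\otimes I)|\psi\rangle=\pm|\psi\rangle\}.
$$
Measuring the coset does not disturb the output density matrix of any Pauli channel. We may therefore add it to the record, after which the state is again a known stabilizer state. All other outcomes then have channel-independent conditional laws and can be generated from private randomness.

The stabilizer group has $2^{n+k}$ elements, and there are $4^k$ Pauli labels on the ancilla. Hence $|G|\ge2^{n-k}$. The subspace $T_t=\{a:\chi_g(a)=1\text{ for all }g\in G\}$ thus has density $1/|G|\le\mu$. For the observed coset $x+G$ we have $\xi_t(a)=\chi_x(a)\mathbf 1_{T_t}(a)$.

This gives (P4). It gives (P2) because $\mathbf 1_{T_t}=|G|^{-1}\sum_{g\in G}\chi_g\in\Phi$. Orthogonality of characters gives (P1) with $\alpha_t=\mathbf 1_{T_t}$. The same argument applies to stabilizer inputs followed by arbitrary POVMs. ∎

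## Appendix B: Proof of the lower bounds

### 1. Reduction to a bound on the weighted response

Fix $\Gamma$ with $e^6\le\Gamma\le2^n$. *Stop* a label $a$ at the first time $t$ when either its likelihood ratio exceeds $\Gamma$ or $\theta^2\sum_{s\le t}\alpha_s(a)$ exceeds $\Gamma^2$. Let $I_t(a)$ indicate that $a$ was not stopped before round $t$. The stopped likelihood ratios are the positive martingales
$$
L_0=1,\qquad\Delta L_t=L_t-L_{t-1}=\theta L_{t-1}I_t\xi_t.
$$
We have $L_t\le2\Gamma$, $L_{t-1}I_t\le\Gamma$ and $\theta^2\sum_tI_t\alpha_t\le2\Gamma^2$. Suppose $f_t$ is predictable and $|f_t|\le g$ for a fixed function $g$. Then (P1) gives, on every record,
$$
\sum_t\mathbb E_{t-1}\langle\Delta L_tf_t\rangle^2\le v\langle g^2\rangle,\qquad v:=2\Gamma^44^{-n}. \tag{3}
$$

**Lemma 4.** *Every $(\varepsilon,\delta)$-estimator has $N\theta^2\mu\ge\frac1{16}\ln\frac1{4\delta}$. Suppose moreover that, with probability at least $1-2^{-n}$,*
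$$
\langle L_{t-1}\xi_t^2\rangle\le300\mu\quad\text{for all }t\le N. \tag{4}
$$
*Then also $N\theta^2\mu\ge(\ln\Gamma)/2000$.*

*Proof.* By (P2), $\langle\xi_t^2\rangle\le8\mu$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/4$, some $a\ne0$ has relative entropy $D(\mathbb P_0\|\mathbb P_a)\le16N\theta^2\mu$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-D}$. The estimator makes this sum at most $2\delta$, which proves the first claim.

Now assume (4), and put $h=316N\theta^2\mu$. We always have $\langle L_{t-1}\xi_t^2\rangle\le16\Gamma\mu$, so $\mathbb E\langle L_{t-1}\xi_t^2\rangle\le316\mu$. Using $(1+u)\ln(1+u)\le u+u^2$ in each round,
$$
\mathbb E\langle L_N\ln L_N\rangle\le\theta^2\sum_t\mathbb E\langle L_{t-1}\xi_t^2\rangle\le h.
$$

Draw $a$ uniformly from $V$ and run the protocol on $\Lambda_a$. On events determined by the time $a$ is stopped or the run ends, $L_N(a)$ is the density of $\mathbb P_a$ with respect to $\mathbb P_0$. We split into three cases.

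- The event $L_N(a)>\Gamma$ has probability at most $(h+1)/\ln\Gamma$, because $x\ln x\ge-1$.
- The event that $L_N(a)\le\Gamma$ and $\theta^2\sum_tI_t(a)\alpha_t(a)>\Gamma^2$ has probability at most $\Gamma\cdot8N\theta^2\mu/\Gamma^2\le h/\Gamma$, by Markov's inequality under $\mathbb P_0$.
- Otherwise $a$ is never stopped, and its full likelihood ratio is at most $\Gamma$. The probability that this happens and $a$ is correctly identified is at most $\Gamma4^{-n}$.

Hence $2/3\le(2h+1)/\ln\Gamma+2^{-n}$. This gives $h\ge(\ln\Gamma)/6$. ∎

Theorem 2 therefore follows once (4) is established with $\ln\Gamma=\Omega(n)$, or with $\ln\Gamma=\Omega(\gamma n)$ in part (B). We use two standard concentration inequalities.

*Freedman's inequality* [15, Theorem 3.1]. Let $X_t$ be self-adjoint $d\times d$ martingale differences with $\lambda_{\max}(X_t)\le R$ and $\|\sum_t\mathbb E_{t-1}X_t^2\|\le\sigma^2$ almost surely. Then, for $x>0$,
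$$
\Pr\Big[\exists t:\lambda_{\max}\Big(\sum_{s\le t}X_s\Big)\ge x\Big]\le d\Big(\frac{e\sigma^2}{Rx}\Big)^{x/R}. \tag{5}
$$
This is the Bennett form of the inequality, simplified using $(1+u)\ln(1+u)-u\ge u\ln(u/e)$.

*A self-normalized inequality* [16]. For real martingale differences $Z_t$ and fixed $\beta,x>0$, with probability at least $1-e^{-x}$,
$$
\sum_{s\le t}Z_s\le\frac\beta2\sum_{s\le t}\big(Z_s^2+\mathbb E_{s-1}Z_s^2\big)+\frac x\beta\quad\text{for all }t. \tag{6}
$$
Indeed, $e^{u-u^2/2}\le1+u+u^2/2$ shows that $\exp\sum_{s\le t}[\beta Z_s-\frac{\beta^2}2(Z_s^2+\mathbb E_{s-1}Z_s^2)]$ is a supermartingale, and the maximal inequality applies.

### 2. A tight lower bound at inverse-polynomial accuracy

Here we prove parts (A) and (C), using only (P1) and (P2).

**Lemma 5.** *If $\theta\le10^{-5}n^{-2}$ and $\Gamma=2^{n/8}$, then (4) holds with probability at least $1-2^{-n}$.*

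*Proof.* Put $R=10^{-6}\mu/n^4$. Since $v=2\cdot2^{-3n/2}$, we have $v/R=O(n^42^{-n/2})$. In particular, $v\le R$.

For $0\le j<n$, let $L_t^j(a)$ be $L_t(a)$ frozen at the first time it is at least $2^j$. Then $L^{n-1}=L$, because $2\Gamma<2^{n-1}$. The running maximum $L_t^*(a)=\max_{s\le t}L_s(a)$ satisfies
$$
1\le L_t^*\le2\sum_jL_t^j,
$$
as one sees by taking $j=\lfloor\log_2L_t^*(a)\rfloor$.

Let $\tau$ be the first time that $\langle L_t^j\varphi^2\rangle>33\mu$ for some $j$ and some $\varphi\in\Phi$. For $t\le\tau$ and $\varphi\in\Phi$, the last display and (P2) give
$$
\langle L_{t-1}^*\varphi^2\rangle\le66n\mu,\qquad\langle L_{t-1}\xi_t^2\rangle\le264\mu. \tag{7}
$$
It therefore suffices to show that $\Pr[\tau\le N]\le2^{-n}$.

Fix $j$, and put $D_t=\mathbf 1[t\le\tau](L_t^j-L_{t-1}^j)$. This equals $\Delta L_t$ times a predictable $\{0,1\}$-valued function.

*Step 1: the increments are nearly orthogonal.* Let $i_t(a)=\lfloor\log_2L_{t-1}^*(a)\rfloor$. Define a vector $u_t$ indexed by $V\times\{0,\dots,n-1\}$ by
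$$
u_t(a,i)=2^{-n-i/2}D_t(a)\,\mathbf 1[i=i_t(a)].
$$
It vanishes for $t>\tau$. For $t\le\tau$, (7) gives
$$
\|u_t\|^2=\langle2^{-i_t}D_t^2\rangle\le2\theta^2\langle L_{t-1}\xi_t^2\rangle\le528\theta^2\mu\le R.
$$

For a fixed vector $w$, we can write $u_t\cdot w=\langle\Delta L_tf_t\rangle$ with $f_t$ predictable and $f_t(a)^2\le4^n\sum_iw(a,i)^2$. Thus (3) gives $\sum_t\mathbb E_{t-1}u_tu_t^{\mathsf T}\preceq vI$.

Apply (5) to $X_t=u_tu_t^{\mathsf T}-\mathbb E_{t-1}u_tu_t^{\mathsf T}$, with $\sigma^2=Rv$ and $x=8R$. We obtain
$$
\sum_tu_tu_t^{\mathsf T}\preceq9RI \tag{8}
$$
for every $j$, except with probability at most $n^24^n(ev/8R)^8\le2^{-n-1}$.

Suppose (8) holds. Given any function $f$ and any time $t$, take
$$
w(a,i)=2^{-n+i/2}f(a)\,\mathbf 1[i\le i_t(a)].
$$
Since $i_s\le i_t$ for $s\le t$, we have $u_s\cdot w=\langle D_sf\rangle$. Also $\|w\|^2\le2\langle L_{t-1}^*f^2\rangle$. Consequently,
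$$
\sum_{s\le t}\langle D_sf\rangle^2\le18R\langle L_{t-1}^*f^2\rangle\quad\text{for all }f\text{ and }t. \tag{9}
$$

*Step 2: covering the level sets.* Let $\varphi=\sum_bq(b)\chi_b\in\Phi$ and $1\le\ell\le n$. Average $64n4^\ell$ characters drawn independently from $q$. By Hoeffding's inequality, the average is within $2^{-\ell}/4$ of $\varphi$ everywhere, except with probability at most $2\cdot4^ne^{-2n}<1$.

Choose such an average $\varphi_\ell$, and put $B_\ell=\{|\varphi_\ell|>\frac34\,2^{-\ell}\}$. Then
$$
\{|\varphi|>2^{-\ell}\}\subseteq B_\ell\subseteq\{|\varphi|>2^{-\ell-1}\}.
$$
The set $B_\ell$ belongs to a family $\mathcal B_\ell$ that does not depend on $\varphi$ and has at most $(4^n)^{64n4^\ell}\le e^{90n^24^\ell}$ members. The function $g=\sum_{\ell=1}^n4^{-\ell}\mathbf 1_{B_\ell}$ satisfies
$$
g\le6\varphi^2,\qquad\varphi^2\le4g+4^{-n}. \tag{10}
$$
The first inequality is a geometric sum. For the second, take the least $\ell\le n$ with $2^{-\ell}<|\varphi(a)|$, if there is one.

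*Step 3: a union bound.* For every $j$, $\ell$ and $B\in\mathcal B_\ell$, apply (6) with
$$
Z_s=\langle D_s\mathbf 1_B\rangle,\qquad\beta=100n^3/\mu,\qquad x=100n^24^\ell.
$$
The total failure probability is at most $n^2e^{-10n^2}\le2^{-n-1}$. By (3),
$$
\sum_{s\le t}\mathbb E_{s-1}Z_s^2\le v\langle\mathbf 1_B\rangle\le R\langle L_{t-1}^*\mathbf 1_B\rangle.
$$
Together with (9), this gives, for all $t\le\min(\tau,N)$,
$$
\langle(L_t^j-1)\mathbf 1_B\rangle\le10\beta R\langle L_{t-1}^*\mathbf 1_B\rangle+4^\ell\mu/n.
$$
Take $B=B_\ell$, multiply by $4^{-\ell}$, and sum over $\ell$. Using (7), (10) and $\beta R=10^{-4}/n$,
$$
\langle L_t^jg\rangle\le\langle g\rangle+10\beta R\cdot396n\mu+\mu\le8\mu.
$$
By (10), $\langle L_t^j\varphi^2\rangle\le32\mu+2\Gamma4^{-n}\le33\mu$ for every $j$ and $\varphi$. If $\tau\le N$, this is a contradiction at $t=\tau$. ∎

### 3. A tight lower bound for a linear number of ancillas

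Here we prove part (B). The hypothesis $\varepsilon\le\gamma/48$ means that $\theta\le\gamma/16$.

**Lemma 6.** *Consider a non-concatenating protocol with $k\ge\gamma n$ and $\theta\le\gamma/16$, and let $\Gamma=2^{k/4}$. For $n\ge n_0(\gamma)$, (4) holds with probability at least $1-2^{-n}$.*

*Proof.* For $b\in V$, let $M_t(b)=\langle(L_t-1)\chi_b\rangle$. Let $\tau$ be the first time that $\max_b|M_t(b)|>\mu$. For $t\le\tau$, write the function in (P3) as $\varphi_t=\sum_bq(b)\chi_b$. Then
$$
\langle L_{t-1}|\xi_t|\rangle\le\langle L_{t-1}\varphi_t\rangle=q(0)+\sum_bq(b)M_{t-1}(b)\le2\mu. \tag{11}
$$
Up to time $\tau$, the increments of each $M_t(b)$ are thus at most $2\theta\mu\le\gamma\mu/8$ in absolute value. By (3), their conditional variances sum to at most $v=2^{1-k}\mu^2$.

Apply (5) to the martingales $\pm M_t(b)$ stopped at $\tau$, with $R=\gamma\mu/8$ and $x=\mu$. Once $2^{k/2}\ge16e/\gamma$, this gives
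$$
\Pr[\tau\le N]\le2\cdot4^n\Big(\frac{16e}{\gamma2^k}\Big)^{8/\gamma}\le2\cdot4^n2^{-4k/\gamma}\le2^{-n}.
$$
If $\tau>N$, then (11) implies (4), because $\xi_t^2\le|\xi_t|$. ∎

### 4. A tight lower bound for Clifford strategies

Here we prove part (D). Lemma 5 already covers $\theta\le10^{-5}n^{-2}$. For larger $\theta$ we may assume $N\le8^n$, since otherwise $N\theta^2\mu\ge n$ holds directly.

Say that a nonempty affine subspace $H\subseteq V$ has *index* $j\ge0$ if $\langle\mathbf 1_H\rangle=2^{-j}\mu$. All affine subspaces below have density at most $\mu$.

**Lemma 7.** *Consider a Clifford protocol with $\theta\le1/2400$ and $N\le8^n$, and let $\Gamma=2^{n/100}$. With probability at least $1-2^{-n}$,*
$$
\langle L_t\mathbf 1_H\rangle\le3\cdot2^{-j/2}\mu \tag{12}
$$
*for all $t\le N$, all $j\ge0$ and all $H$ of index $j$.*

*Proof.* Put $Z_t(H)=\langle\Delta L_t\mathbf 1_H\rangle$. By (3) and $\mu\ge2^{-n}$,
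$$
\sum_t\mathbb E_{t-1}Z_t(H)^2\le v\mu\le\sigma^2:=2^{-0.9n}\mu^2.
$$
Call round $t$ a *jump* for $H$ if $|Z_t(H)|>\rho:=2^{-n/10}\mu$. At a jump, $H\cap T_t$ is nonempty by (P4). We call its index the *depth* of the jump.

*Step 1: the other rounds contribute little.* The conditional means of $Z_t\mathbf 1[|Z_t|\le\rho]$ have absolute values summing to at most $\sigma^2/\rho=2^{-0.8n}\mu$. Apply (5) to the centered variables and their negatives, with $R=2\rho$ and $x=2^{-n/20}\mu$. The failure probability for each $H$ is at most $2\cdot2^{-2^{n/20}/2}$.

There are at most $4^{n(2n+1)}$ affine subspaces. So, except with probability $2^{-n-1}$, for every $H$ and every time interval, the sum of $Z_t(H)$ over the rounds that are not jumps has absolute value at most
$$
\eta:=4\cdot2^{-n/20}\mu.
$$

*Step 2: there are few jumps of each depth.* For fixed $H$, the conditional probabilities of a jump sum to at most $\sigma^2/\rho^2\le2^{-n/2}$ on every record. Condition successively at the jump times. Given the record up to any time $t_0$, the probability of at least $r$ further jumps is then at most $2^{-rn/2}$.

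Suppose $t_0$ is a jump of depth at most $s$ for $H$. Then $H\cap T_{t_0}$ has codimension at most $s$ in both $T_{t_0}$ and $H$. We can therefore obtain $H$ from $T_{t_0}$ by imposing $s$ affine equations and then adjoining $s$ directions, with trivial choices allowed. Thus $H$ lies in a list that is determined by $T_{t_0}$ and has at most $(2\cdot16^n)^s\le2^{5ns}$ members.

The probability that, for some $t_0$, some member of this list has at least $20(s+1)$ jumps after $t_0$ is at most
$$
8^n\,2^{5ns}\,2^{-10n(s+1)}=2^{-7n-5ns}.
$$
The sum over $s\ge0$ is less than $2^{-n-1}$. Outside this event, take $t_0$ to be the first jump of depth at most $s$ for $H$. We conclude that every $H$ has at most $20(s+1)$ jumps of depth at most $s$.

*Step 3: induction on time.* Assume the conclusions of Steps 1 and 2. If $j\ge n/50$, then (12) follows from $L_t\le2\Gamma$. It also holds at $t=0$.

Suppose (12) holds for all affine subspaces at all times before $t$. Fix $H$ of index $j<n/50$, and put $Y_r=\langle L_r\mathbf 1_H\rangle$. A jump of depth $s$ at a time $r\le t$ satisfies
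$$
|Z_r(H)|\le\theta\langle L_{r-1}\mathbf 1_{H\cap T_r}\rangle\le\min\big\{\theta Y_{r-1},\ 3\theta\,2^{-s/2}\mu\big\}.
$$
There are at most $80j$ jumps of depth less than $4j$, and each multiplies $Y$ by at most $1+\theta$. The deeper jumps have total absolute size at most
$$
\sum_{s\ge4j}60(s+1)\theta\,2^{-s/2}\mu\le60\theta\,2^{-j}\mu\sum_{s\ge0}(s+1)2^{-s/4}\le2400\theta\,2^{-j}\mu\le2^{-j}\mu.
$$

The jumps of depth less than $4j$ divide time into at most $80j+1$ intervals. In each interval, the rounds that are not jumps contribute at most $\eta$. Since $Y_0=2^{-j}\mu$,
$$
Y_t\le(1+\theta)^{80j}\big[2\cdot2^{-j}\mu+(80j+1)\eta\big].
$$
For large $n$ and $j<n/50$, we have $(80j+1)\eta\le2^{-j}\mu$. Also $(1+\theta)^{80}\le\sqrt2$. This proves (12) at time $t$. ∎

Taking $H=T_t$ in (12) at time $t-1$, and using (P4), gives $\langle L_{t-1}\xi_t^2\rangle\le3\mu$. Lemma 4 now yields part (D), which completes the proof of Theorem 2. ∎
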